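\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\setlist[enumerate,1]{label=(\alph*),leftmargin=2.2em,itemsep=0.3em}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\est}{\widehat\theta}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Cov}{Cov}

\title{Stein's Phenomenon and the Price of Tuning\\ Q-Learning in One Backward Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}
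\begin{document}
\maketitle

\begin{abstract}
Feedback-aware tuning of recursive Q-learning combines backward fits after all of them are complete. We ask what can be achieved inside the recursion, by a rule that fixes each stage's coefficients from the regressions run so far. We work in a $K$-stage Gaussian shift model with known feedback and transport matrices. Such a rule can dominate the all-wide least-squares fit if and only if one of $K$ explicit matrices has rank at least three. With one added regressor per stage, domination first becomes possible at five stages, against three for unrestricted estimators. We then allow the maximum risk to exceed that of the all-wide fit by $\eps$. For equally weighted stages and stable time-invariant feedback with an invertible last coefficient, we determine the least risk attainable at a given mean, up to an additive constant independent of $K$ and $\eps$. With one added regressor and sufficiently many stages, this risk has order $\log\log(1/\eps)$, $\log(1/\eps)$ and $\log\log(1/\eps)$ for feedback of range zero, one and two, and it is bounded for longer ranges. The leading constants are exact. A combination of two completed fits attains bounded risk at the origin with $\eps=0$ in all these cases. Under scalar one-step feedback of modulus at least one, the relative risk reduction available to a backward rule has the same order as for a single normal mean, whatever the number of stages.
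\end{abstract}

\section{Introduction}\label{sec:intro}
Q-learning analyses a sequential multiple assignment randomised trial (SMART) from the last decision to the first, and each fitted stage supplies the response for the next regression \cite{Murphy2005}. Kojima \cite{Kojima2026} shows that a downstream modelling choice thereby alters the statistic used to compare upstream models. His feedback-aware procedure runs every specification to completion and then combines the predictions. Its oracle inequality has a positive remainder against every library member, including the all-wide least-squares fit. Two improvements suggest themselves. One is to remove the remainder against the all-wide fit, so that tuning can never do harm. The other is to tune inside the recursion, so that the output is itself one backward fit. We determine when the two are compatible, and how nearly they can be reconciled when they are not.

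The relevant earlier work falls into three groups. Oracle inequalities for combinations of linear estimators \cite{LeungBarron2006,DalalyanSalmon2012,Bellec2018} let every fitted coordinate depend on all observations. So does the classical theory in which a normal mean can be uniformly improved exactly from dimension three onwards \cite{Stein1956,JamesStein1961,Brown1971}, including its extensions to general covariance and loss \cite{Bock1975,Berger1976} and the anticipating drift estimators of Privault and R\'eveillac \cite{PrivaultReveillac2008}. Secondly, Hodges and Lehmann \cite{HodgesLehmann1952}, Efron and Morris \cite{EfronMorris1971} and Bickel \cite{Bickel1983} study what a limited increase in maximum risk can buy; Armstrong, Kline and Sun \cite{ArmstrongKlineSun2025} give a recent development. We use Bickel's criterion of risk at a point. Thirdly, sequential compound estimation \cite{Samuel1965} imposes our information constraint on independent observations, and online learning studies unequal regrets against different experts \cite{EvenDar2008,Koolen2013}. We know of no earlier admissibility criterion under this constraint when errors are correlated, or of an earlier derivation of the rates in Table~\ref{tab:rates}.

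We obtain three results in a Gaussian shift model with known feedback and transport. Theorem~\ref{thm:rank} is a necessary and sufficient condition for a backward rule to dominate the all-wide fit, valid for all such matrices. The dimension that matters is the number of error directions that have already been observed and can still be corrected. Theorem~\ref{thm:stable} treats equally weighted stages under stable time-invariant feedback with an invertible last coefficient. It gives the trade-off between maximum risk and risk at a point to within an additive constant. Theorem~\ref{thm:persistent} treats scalar one-step feedback that does not decay, again with equal weights, to within a constant factor. The lower bounds cover all measurable backward rules, including hard selectors and rules that adapt their penalties to downstream results.

Section~\ref{sec:model} defines backward rules and the benchmark set by completed fits. Section~\ref{sec:rank} gives the rank criterion, Section~\ref{sec:price} quantifies the price of one pass, and Section~\ref{sec:discussion} discusses scope. The Supplementary Material, which follows the main text, contains all proofs.

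\section{Why tuning inside the recursion is restricted}\label{sec:model}
A coefficient passed upstream is fixed before the upstream regression is run. We first express this as a constraint on estimators, and then record what is possible without the constraint.

\subsection{Backward rules and the prediction target}
Number the regressions in the order in which they are run, so that \emph{step} $k$ is stage $K+1-k$. The observation is $w\sim N_p(\delta,I_p)$, with blocks $w_k\in\R^{d_k}$, where $d_k$ is the number of regressors that the wide model adds to the narrow model at step $k$. Put $Z=w-\delta$ and $w_{\le k}=(w_1,\ldots,w_k)$. Known feedback matrices $C_{ki}$ define the true added coefficients $\theta$ and their all-wide estimate $y$ by
\begin{equation}
 \theta_k=\delta_k+\sum_{i<k}C_{ki}\theta_i,\qquad
 y_k=w_k+\sum_{i<k}C_{ki}y_i .
 \label{eq:model}
\end{equation}
Let $C$ be the strictly block lower triangular matrix with blocks $C_{ki}$. A known matrix $D$ transports coefficient errors to the target-stage prediction space. The risk and the target matrix are
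\begin{equation}
 R(\est,\delta)=\E_\delta\|D(\est-\theta)\|^2,\qquad A=D(I-C)^{-1}.
 \label{eq:risk}
\end{equation}
Norms are Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The all-wide fit has constant risk $R_W=\|A\|_F^2$. The all-narrow fit $\est=0$ has risk $R_N(\delta)=\|D\theta\|^2$.

A specification with stagewise maps $g_k$ produces $\est_k=g_k(w_k+\sum_{i<k}C_{ki}\est_i)$. When $K=2$ and $D$ is block diagonal with the identity as its last block, $D\est$ and $A$ are the two-stage map and target matrix of \cite[Section~3.2]{Kojima2026}. Equations \eqref{eq:model}--\eqref{eq:risk} extend that form to $K$ stages. Feedback may skip stages, because a direction carried in one narrow span can meet the added regressors of an earlier stage.

Call $\est$ a \emph{backward rule} if each $\est_k$ is a measurable function of $w_{\le k}$. Every specification is a backward rule. So is any procedure that chooses $g_k$ from the regressions already run, with full knowledge of $C$ and $D$. A combination of completed fits generally is not, since its weights depend on all of $w$.

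\subsection{What a combination of completed fits achieves}
For the library consisting of the all-wide and all-narrow fits, an oracle inequality takes the form
\begin{equation}
 R(\est,\delta)\le\min\{R_W+\eps,\;R_N(\delta)+\eps'\}.
 \label{eq:oracle}
\end{equation}
In Theorem~1 of \cite{Kojima2026}, each remainder is $T\log(1/\pi_j)$ plus a nonnegative adaptation term, where $T$ is the tuning parameter and $\pi_j$ the prior weight. James--Stein weights remove the first remainder altogether. The calculation is classical \cite{JamesStein1961,Bock1975,Stein1981}, and we state it only as a benchmark.

\begin{proposition}\label{prop:js}
Let $D=I$, $\Sigma=\Cov(y)$ and $a=(R_W-2\|\Sigma\|)_+$. The convex combination $\est=(1-a/\|y\|^2)_+\,y$ of the two completed fits satisfies \eqref{eq:oracle} for every $\delta$, with $\eps=0$ and $\eps'=4\|\Sigma\|$.
\end{proposition}

See Supplementary Section~\ref{sup:tools} for the proof.

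To compare backward rules with this benchmark, define
\begin{equation}
 N_K(\eps)=\inf\Big\{R(\est,0):\ \est\text{ is a backward rule},\ \sup_\delta R(\est,\delta)\le R_W+\eps\Big\}.
 \label{eq:frontier}
\end{equation}
A backward rule satisfying \eqref{eq:oracle} for every $\delta$ must have $\eps'\ge N_K(\eps)$. The same holds for any larger library, and with any constant in front of $R_N$. The origin has no special role: if $\est$ is a backward rule, so is $w\mapsto\est(w+\delta^0)-(I-C)^{-1}\delta^0$. Hence a rule obeying the constraint in \eqref{eq:frontier} has risk at least $N_K(\eps)$ at \emph{every} mean.

\section{When a backward rule improves on the all-wide fit}\label{sec:rank}
We begin with $\eps=0$. The total number of coefficients does not settle this case.

\subsection{A rank criterion}
Let $A_{\le j}$ consist of the columns of $A$ belonging to steps $1,\ldots,j$, and let $D_{\ge j}$ consist of the columns of $D$ belonging to steps $j,\ldots,K$. The first matrix describes the prediction error generated by the data seen up to step $j$. The second describes the directions in which the prediction can still be moved. Put
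\begin{equation}
 \rho_j=\rank\big(D_{\ge j}\T A_{\le j}\big),\qquad j=1,\ldots,K.
 \label{eq:rank}
\end{equation}
Stein's threshold applies to these ranks.

\begin{theorem}\label{thm:rank}
In model \eqref{eq:model}--\eqref{eq:risk}, let $K$, the block dimensions, $C$ and $D$ be arbitrary.
\begin{enumerate}
\item If $\max_j\rho_j\le2$, every backward rule with $\sup_\delta R(\est,\delta)\le R_W$ satisfies $D\est=Dy$ almost everywhere. In particular, $N_K(0)=R_W$.
\item If $\max_j\rho_j\ge3$, there is a smooth backward rule with $R(\est,\delta)<R_W$ for every $\delta$.
\end{enumerate}
\end{theorem}

See Supplementary Section~\ref{sup:rank} for the proof.

Treating all coordinates as one block recovers the classical condition $\rank A\ge3$ for unrestricted estimators. When $D=I$, the rank $\rho_j$ is the dimension spanned by the coordinates of $\E(y_k-\theta_k\mid Z_{\le j})$ for $k\ge j$. This is Akaike's predictor space \cite{Akaike1975} for the all-wide error process.

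\subsection{How feedback creates a Stein effect}
Suppose that each stage has one added regressor, as in the trial model of \cite{Kojima2026}. If $D$ is diagonal and feedback links only adjacent stages, then $\rho_j\le1$. No backward rule then dominates the all-wide fit, however many stages there are.

For arbitrary $C$ and $D$, we have $\rho_j\le\min(j,K+1-j)$. Domination is therefore impossible with four or fewer stages, although three can suffice for unrestricted estimators. Five stages can suffice for a backward rule. Take $D=I$ and $C_{41}=C_{52}=\chi$, with $0<|\chi|\le1$ and no other feedback. The construction in Theorem~\ref{thm:rank}(b) is then
\[
 \est=y-\frac{(0,\;0,\;\chi^2w_3,\;\chi w_1,\;\chi w_2)\T}{1+w_1^2+w_2^2+w_3^2},
 \qquad
 R(\est,\delta)\le R_W-\E_\delta\frac{\chi^2}{1+w_1^2+w_2^2+w_3^2}.
\]
Feedback carries the errors of the first two regressions into steps where they can still be corrected. At $\chi=0$ no dominating backward rule exists.

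\section{The price of one backward pass}\label{sec:price}
When domination is impossible, it remains to ask what a small allowance $\eps$ can buy. Throughout this section $D=I$, so the stages receive equal weight. For $K=2$ this corresponds to transport coefficient $\kappa=1$ in the two-stage model of \cite{Kojima2026}.

\subsection{Stable feedback}
We first consider feedback whose effect decays along the recursion.

\begin{assumption}\label{ass:stable}
All blocks have dimension $d$, and $D=I$. For some range $r\ge0$, we have $C_{ki}=C_{k-i}$ when $k-i\le r$ and $C_{ki}=0$ otherwise. If $r\ge1$, then $C_r$ is invertible and $\det(I-\sum_{l=1}^rC_lz^l)\ne0$ for all complex $z$ with $|z|\le1$.
\end{assumption}

The case $r=0$ means no feedback. For $d=1$, invertibility says only that $r$ is the true range. Under Assumption~\ref{ass:stable}, the all-wide risk at step $k$, namely $v_k=\E\|y_k-\theta_k\|^2$, increases to a finite limit $v$. Also $\|\Sigma\|$ is bounded in $K$, so Proposition~\ref{prop:js} gives a bounded $\eps'$ with $\eps=0$. Put $\rho=d\max(r,1)$, which equals $\max_j\rho_j$ once $K\ge2r-1$. For $r\ge1$, put $\gamma=|\det C_r|$, which lies in $(0,1)$. Supplementary Section~\ref{sup:state} verifies these facts.

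Define $n(\eps)$ by Table~\ref{tab:rates}. The next theorem shows that a backward rule must pay the full all-wide risk of $n(\eps)$ stages, up to a constant, and that near the origin it need pay no more.

\begin{table}[htbp]
\centering
\caption{Number of stages whose all-wide risk a backward rule must pay}
\label{tab:rates}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llc@{}}
\toprule
Feedback & Dimension & $n(\eps)$\\
\midrule
Absent ($r=0$) & $\rho=1$ & $\log_2\log(1/\eps)$\\
Absent ($r=0$) & $\rho=2$ & $\log^*(1/\eps)$\\
Present ($r\ge1$) & $\rho=1$ & $\log(1/\eps)\,/\,\{2\log(1/\gamma)\}$\\
Present ($r\ge1$) & $\rho=2$ & $\log\log(1/\eps)\,/\log(1/\gamma)$\\
Either & $\rho\ge3$ & $0$\\
\bottomrule
\end{tabular}

\medskip
\begin{minipage}{0.9\linewidth}
\footnotesize\textit{Note:} The iterated logarithm is $\log^*x=\min\{m:t_m\ge x\}$, where $t_0=1$ and $t_m=\exp(t_{m-1})$.
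\end{minipage}
\end{table}

\begin{theorem}\label{thm:stable}
Under Assumption~\ref{ass:stable}, there is a constant $L$, depending only on $d$ and $C_1,\ldots,C_r$, such that the following hold for all $K\ge1$ and $0<\eps\le1/e$.
\begin{enumerate}
\item Every backward rule with $\sup_\delta R(\est,\delta)\le R_W+\eps$ satisfies, for every $\delta$,
\[
 R(\est,\delta)\ge v\min\{K,n(\eps)\}-L.
\]
\item An explicit backward rule satisfies, for every $\delta$,
\[
 R(\est,\delta)\le\min\big[R_W+\eps,\;\;v\min\{K,n(\eps)\}+L\{1+R_N(\delta)\}\big].
\]
When $\rho\ge3$, this also holds for $\eps=0$.
\end{enumerate}
Consequently, $|N_K(\eps)-v\min\{K,n(\eps)\}|\le L$.
\end{theorem}

See Supplementary Sections~\ref{sup:lower} and~\ref{sup:upper} for the proofs of (a) and (b).

The price is not monotone in the feedback range. For $d=1$ and $K\ge n(\eps)$, it is doubly logarithmic at $r=0$, logarithmic at $r=1$, doubly logarithmic at $r=2$ and bounded thereafter. In particular, one-step feedback with coefficient $0<|\chi|<1$ gives
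\[
 N_K(\eps)=\frac1{1-\chi^2}\min\left\{K,\;\frac{\log(1/\eps)}{\log(1/\chi^2)}\right\}+O(1).
\]
For large $K$, halving the risk at the origin thus requires an allowance of order $|\chi|^K$. Without feedback, a doubly exponentially small allowance is enough.

The rule in (b) converts the allowance into a small saving near the origin, and then reinvests that saving. Without feedback, one scalar step turns a saving $\omega$ into a saving of order $\sqrt\omega$. With feedback, the rule can multiply it by about $1/\gamma$ per step. After $n(\eps)$ steps the saving is of order one. It then pays for sequential exponential weighting of the narrow and wide fits at all remaining steps.

\subsection{Persistent feedback}
For scalar one-step feedback, the multiplier $1/\gamma$ ceases to exceed one at $|\chi|=1$. From that point on, additional stages give no advantage in order of magnitude.

\begin{theorem}\label{thm:persistent}
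Let $D=I$, $d_k=1$ and $\theta_k=\delta_k+\chi\theta_{k-1}$ with $\theta_0=0$. There are absolute constants $c_1,c_2>0$ such that, for all $|\chi|\ge1$, $K\ge1$ and $0<\eta\le1/2$,
\[
 c_1\sqrt{\eta\log(1/\eta)}\;\le\;1-\frac{N_K(\eta R_W)}{R_W}\;\le\;c_2\sqrt{\eta\log(1/\eta)} .
\]
If $|\chi|=1$ and $K\ge3$, an unrestricted estimator has risk below $R_W$ everywhere and at most $(1-1/125)R_W$ at the origin.
\end{theorem}

See Supplementary Section~\ref{sup:persistent} for the proof.

The case $K=1$ is the problem of \cite{Bickel1983} for a single normal mean, and we claim no novelty for it. The point is that the constants do not depend on $K$ or $\chi$. At $|\chi|=1$, an unrestricted estimator saves a fixed fraction of $R_W=K(K+1)/2$ at the origin without raising the maximum risk. A backward rule can match that saving only by raising its maximum risk by an amount of order $K^2$.

\section{Discussion}\label{sec:discussion}
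The results give a precise reason for completing the backward fits before combining them. Under Assumption~\ref{ass:stable}, the remainder against the all-wide fit can be removed after the recursion at a bounded cost against the all-narrow fit. When $\rho\le2$, removing it inside the recursion rules out tuning altogether.

They also limit that reason. With stable feedback and a fixed positive allowance, one pass costs only a constant at the origin. The cost becomes large when the allowance is very small or when feedback persists. Our comparison uses James--Stein weights, and it does not assert that the exponential weights of \cite{Kojima2026} dominate any backward rule.

All statements concern the Gaussian shift model, in which a backward rule uses the added-coefficient statistics of the regressions already run. We do not prove a finite-sample transfer to SMARTs. Theorem~\ref{thm:rank} covers arbitrary transport, whereas Theorems~\ref{thm:stable} and~\ref{thm:persistent} assume $D=I$. The corresponding rates for general transport or singular $C_r$ remain open, as does the possibility of a leading constant one in front of $R_N$ in Theorem~\ref{thm:stable}(b).

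\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large\bfseries Supplementary Material\end{center}

\section{Preliminary calculations}\label{sup:tools}
Write $\xi=y-\theta=(I-C)^{-1}Z$ and $\est=y+h$. The rule is backward exactly when each $h_k$ is a function of $w_{\le k}$. If its risk is bounded, then so is $\E_\delta\|Dh\|^2\le2R(\est,\delta)+2R_W$, and
\begin{equation}
 R(\est,\delta)-R_W=\E_\delta\{\|Dh\|^2+2(Dh)\T AZ\}.
 \label{eq:excess}
\end{equation}
For any measurable $g\ge0$, the likelihood ratio gives
\begin{equation}
 \tfrac12(\E_\delta g+\E_{-\delta}g)=e^{-\|\delta\|^2/2}\,\E_0\{g\cosh(\delta\T w)\}\ge e^{-\|\delta\|^2/2}\,\E_0g.
 \label{eq:cosh}
\end{equation}
For $0<\eps\le1$, put
\[
 \ell_1(\eps)=\eps^{-1/2},\qquad \ell_2(\eps)=\log(e/\eps),\qquad \ell_s(\eps)=1\quad(s\ge3).
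\]
For $s\ge3$, also put $\ell_s(0)=1$. The next two lemmas are standard ingredients of Blyth's method \cite{Blyth1951,Brown1971,BrownHwang1982}, written for priors on a subspace.

\begin{lemma}\label{lem:energy}
Let $f:\R^p\to\R^m$ satisfy $\sup_\delta\E_\delta\|f\|^2<\infty$. Let $U\in\R^{p\times s}$ and $\Gamma\in\R^{m\times s}$, and let $\varphi$ be a compactly supported Lipschitz function on $\R^s$. Then
\[
 \int\E_{Ut}\{\|f\|^2+2f\T\Gamma U\T Z\}\,\varphi(t)^2\,dt
 \ge\frac12\int\E_{Ut}\|f\|^2\,\varphi(t)^2\,dt-8\|\Gamma\|^2\int\|\nabla\varphi\|^2 .
\]
\end{lemma}
\begin{proof}
The function $b(t)=\E_{Ut}f$ is smooth, with Jacobian $\E_{Ut}(fZ\T U)$. Thus $\E_{Ut}(f\T\Gamma U\T Z)=\dv(\Gamma\T b)(t)$. Integration by parts gives
\[
 2\int\dv(\Gamma\T b)\,\varphi^2=-4\int\varphi\,b\T\Gamma\nabla\varphi
 \ge-\frac12\int\|b\|^2\varphi^2-8\int\|\Gamma\nabla\varphi\|^2 .
\]
Finally, $\|b(t)\|^2\le\E_{Ut}\|f\|^2$.
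\end{proof}

\begin{lemma}\label{lem:cutoff}
For $s\in\{1,2\}$ and $0<\eps\le1$, there is a compactly supported Lipschitz function $\varphi_\eps$ on $\R^s$, equal to one on the unit ball, such that
$\eps\int\varphi_\eps^2+\int\|\nabla\varphi_\eps\|^2\le c/\ell_s(\eps)$
for an absolute constant $c$.
\end{lemma}
\begin{proof}
For $s=1$, take $\min\{1,(2-\sqrt\eps\,|t|)_+\}$. The two integrals are at most $4/\sqrt\eps$ and $2\sqrt\eps$. For $s=2$, take $\min[1,\{1-4\log\|t\|/\ell_2(\eps)\}_+]$. The integrals are at most $\pi\sqrt{e/\eps}$ and $8\pi/\ell_2(\eps)$, and $\sqrt\eps\,\ell_2(\eps)$ is bounded.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:js}]
If $a=0$, then $\est=y$ and $R_W\le2\|\Sigma\|$. Suppose $a>0$. Since $\tr\Sigma=R_W$, Stein's unbiased estimate \cite{Stein1981} of $R(\est,\delta)-R_W$ equals $\|y\|^2-2R_W$ on $\{\|y\|^2<a\}$. Elsewhere it equals
\[
 \frac{a^2-2aR_W+4a\,y\T\Sigma y/\|y\|^2}{\|y\|^2}\le-\frac{a^2}{\|y\|^2}.
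\]
On both sets it is at most $\min(0,\|y\|^2-2a)$. Take expectations and use $\E_\delta\|y\|^2=R_W+\|\theta\|^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rank}}\label{sup:rank}
Let $\cV_j$ be the column space of $D_{\ge j}$, with $\cV_{K+1}=\{0\}$, and let $P_j$ be the orthogonal projection onto $\cV_j$. Then $\rho_j=\rank(P_jA_{\le j})$.

\subsection{Ranks at most two}
Suppose that the risk of a backward rule never exceeds $R_W$, and put $f=Dh$. We prove by induction that $f\in\cV_j$ almost everywhere. This is clear for $j=1$, and the case $j=K+1$ is part (a).

Assume it for some $j\le K$. The function $f^\perp=(I-P_{j+1})f$ involves only $h_1,\ldots,h_j$, so it depends only on $w_{\le j}$. By the induction hypothesis, $f\T AZ=f\T P_jAZ$ almost everywhere. Since $\rho_j\le2$, there is a matrix $U_0$ with two columns, not necessarily independent, that span the row space of $P_jA_{\le j}$. Let $U$ be block diagonal, with blocks $U_0$ and the identity on the $p'$ coordinates of steps $j+1,\ldots,K$. Then $P_jA=\Gamma U\T$ for some matrix $\Gamma$.

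Fix a smooth compactly supported function $\zeta$ on $\R^{p'}$ with $\int\zeta^2=1$. Apply Lemma~\ref{lem:energy} with
\[
 \varphi(t,t')=\varphi_\eps(t)\,M^{-p'/2}\zeta(t'/M),\qquad t\in\R^2,\quad t'\in\R^{p'},
\]
omitting the second factor if $p'=0$. The left side in that lemma is nonpositive by \eqref{eq:excess}. Moreover, $\|f\|\ge\|f^\perp\|$, and the law of $f^\perp$ does not depend on $t'$. Hence
\[
 \int_{\|t\|\le1}\E_{U_0t}\|f^\perp\|^2\,dt
 \le16\|\Gamma\|^2\left\{\int\|\nabla\varphi_\eps\|^2+M^{-2}\int\varphi_\eps^2\int\|\nabla\zeta\|^2\right\}.
\]
Let $M\to\infty$ and then $\eps\to0$. The right side tends to zero by Lemma~\ref{lem:cutoff}. Thus $f^\perp=0$ almost everywhere, which completes the induction.

\subsection{A rank of at least three}
Suppose $\rho_j\ge3$. Let $\sigma_1\ge\sigma_2\ge\sigma_3>0$ be the leading singular values of $P_jA_{\le j}$, with left singular vectors $z_i\in\cV_j$ and right singular vectors $x_i$. Put $u_i=x_i\T w_{\le j}$ for $i\le3$, and
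\[
 f=-\frac{\sigma_3^2}{1+\|u\|^2}\sum_{i=1}^3\frac{u_i}{\sigma_i}\,z_i .
\]
Each $z_i$ is a linear combination of columns of $D_{\ge j}$. We can therefore write $f=Dh$, where $h$ is a smooth function of $w_{\le j}$ and $h_k=0$ for $k<j$. So $y+h$ is a backward rule.

The variable $z_i\T AZ$ is $\sigma_i(u_i-\E u_i)$ plus a centred term independent of $w_{\le j}$. The vector $u$ has identity covariance, so Stein's identity gives
\[
 \E f\T AZ=-\sigma_3^2\,\E\frac{3+\|u\|^2}{(1+\|u\|^2)^2}.
\]
Also $\|f\|^2\le\sigma_3^2\|u\|^2/(1+\|u\|^2)^2$. By \eqref{eq:excess},
\begin{equation}
 R(y+h,\delta)-R_W\le-\sigma_3^2\,\E_\delta\frac1{1+\|u\|^2}<0.
 \label{eq:dominate}
\end{equation}
This proves part (b).\qed

\section{Proof of Theorem~\ref{thm:persistent}}\label{sup:persistent}
We prove this theorem next because its case $K=1$ is used for Theorem~\ref{thm:stable}.

\subsection{The largest possible saving}
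Let a backward rule have maximum risk at most $(1+\eta)R_W$. Restrict the mean to the line $\delta=Ut$, where $U=(\chi^{-1},\ldots,\chi^{-K})\T$. Put
\[
 H=\sum_k\chi^kh_k,\qquad b(t)=\E_{Ut}H,\qquad V=\sum_k\chi^{2k}.
\]
We have $\xi_k=\chi^k\sum_{i\le k}\chi^{-i}Z_i$, and $h_k$ is independent of $Z_i$ for $i>k$. Therefore
$\sum_k\E h_k\xi_k=\E(H\,U\T Z)=b'(t)$.
Since $H^2\le V\|h\|^2$, equation \eqref{eq:excess} yields
\begin{equation}
 b(t)^2/V+2b'(t)\le R(\est,Ut)-R_W\le\eta R_W .
 \label{eq:riccati}
\end{equation}
Also $\E H^2\le5VR_W$, so $b$ is bounded.

We follow the differential-inequality argument of Hodges and Lehmann \cite{HodgesLehmann1951}. If $b(t_0)<-\sqrt{\eta VR_W}$, then \eqref{eq:riccati} keeps $b'$ below a negative constant for all $t\ge t_0$. This contradicts boundedness. If $b(t_0)>\sqrt{\eta VR_W}$, the same happens for $t\le t_0$. Thus $\|b\|_\infty\le\sqrt{\eta VR_W}$.

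Differentiating the Gaussian density gives $b^{(m)}(t)=\|U\|^m\,\E\{H\,\mathrm{He}_m(U\T Z/\|U\|)\}$, where the Hermite polynomial $\mathrm{He}_m$ has Gaussian second moment $m!$. Hence $\|b^{(m)}\|_\infty\le\|U\|^m\sqrt{5\,m!\,VR_W}$. Kolmogorov's inequality \cite{Kolmogorov1939} states that a bounded function on $\R$ with bounded $m$th derivative, $m\ge2$, satisfies
\[
 \|b'\|_\infty\le(\pi/2)\,\|b\|_\infty^{1-1/m}\,\|b^{(m)}\|_\infty^{1/m}.
\]
With $m=\lceil\log(5/\eta)\rceil$, this gives $\|b'\|_\infty\le(\pi/2)\|U\|\sqrt{e\,m\,\eta VR_W}$. Because $|\chi|\ge1$,
\[
 \|U\|^2V=\sum_{i,k}\chi^{2(k-i)}\le2\sum_{i\le k}\chi^{2(k-i)}=2R_W .
\]
By \eqref{eq:riccati}, $R_W-R(\est,0)\le2\|b'\|_\infty\le\pi R_W\sqrt{2e\,m\,\eta}$. This proves the upper inequality.

\subsection{A rule attaining this order}
Let $a=\sqrt{\eta/32}$, and let $M$ be the largest integer with $9aM^2e^{2M^2}\le1$. For $\eta$ below a small absolute constant $\eta_0$, we have $M\ge c\sqrt{\log(1/\eta)}$ with $c>0$ absolute. Define an odd function $g$ by
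\[
 g'(x)=-a\,e^{-x^2/2}\Big\{1+\sum_{|j|<M}(1-|j|/M)\,e^{j^2}\cos(2jx)\Big\}.
\]
Since $\int_0^\infty e^{-x^2/2}\cos(2jx)\,dx=\sqrt{\pi/2}\,e^{-2j^2}$, we have $|g(\infty)|\le4a$. Bounding the tail integral of $|g'|$ gives $|g(x)|\le4a+3aMe^{M^2}e^{-x^2/2}$. By the choice of $M$, it follows that $g(x)^2\le\eta+2ae^{-x^2/2}$.

For $X\sim N(\mu,1)$, a Gaussian integral gives
$\E\{e^{-X^2/2}\cos(2jX)\}=2^{-1/2}e^{-\mu^2/4-j^2}\cos(j\mu)$.
Consequently,
\[
 \E\{g(X)^2+2g'(X)\}\le\eta-\sqrt2\,a\,e^{-\mu^2/4}\sum_{|j|<M}(1-|j|/M)\cos(j\mu).
\]
The sum is the Fej\'er kernel, which is nonnegative and equals $M$ at zero. By Stein's identity, $X+g(X)$ has risk at most $1+\eta$ everywhere and at most $1+\eta-M\sqrt\eta/4$ at zero.

With $v_k=\E\xi_k^2$, the backward rule $\est_k=y_k+\sqrt{v_k}\,g(y_k/\sqrt{v_k})$ satisfies the same bounds multiplied by $R_W$. This proves the lower inequality for $\eta\le\eta_0$, after decreasing $\eta_0$ if necessary. Monotonicity of $N_K$ extends it to $\eta\le1/2$ with a smaller $c_1$.

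\subsection{The unrestricted comparison}
For $|\chi|=1$, the matrix $A$ is, up to signs of rows and columns, the lower triangular matrix of ones. Its singular values are $\sigma_i=1/[2\sin\{(2i-1)\pi/(4K+2)\}]$, so $\sigma_3\ge(2K+1)/(5\pi)$. Apply \eqref{eq:dominate} with all coordinates treated as one block. By Jensen's inequality, the saving at the origin is at least
$\sigma_3^2/4\ge8R_W/(100\pi^2)>R_W/125$.\qed

\section{A state-space form for stable feedback}\label{sup:state}
Assumption~\ref{ass:stable} holds from here on. The notation $a\lesssim b$ means $a\le cb$, where $c$ depends only on $d$ and $C_1,\ldots,C_r$. Terms written $O(1)$ have the same dependence.

Let $r\ge1$, so that $\rho=dr$. Stack $X_k=(\xi_k,\ldots,\xi_{k-r+1})$ and $Y_k=(y_k,\ldots,y_{k-r+1})$ as vectors in $\R^\rho$, with zeros for nonpositive indices. Let $F$ be the companion matrix with first block row $(C_1,\ldots,C_r)$, and let $G=(I_d,0,\ldots,0)\T$. Then
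\[
 X_k=\sum_{i\le k}F^{k-i}GZ_i,\qquad Y_k=\sum_{i\le k}F^{k-i}Gw_i,\qquad \xi_k=G\T X_k .
\]
The assumption says that $F$ is invertible and has spectral radius below one. Hence $|\det F|=\gamma\in(0,1)$, and $\|F^l\|\lesssim\beta^l$ for some $\beta\in(0,1)$ and all $l\ge0$.

The covariances $V_k=\Cov(X_k)=\sum_{l=0}^{k-1}F^lG(F^lG)\T$ increase to a finite limit at a geometric rate. The matrix $V_r$ is invertible because $X_r$ determines $Z_1,\ldots,Z_r$. So $V_k^{-1}$ is bounded for $k\ge r$. For $i\le k$, the block $\Sigma_{ki}=\Cov(\xi_k,\xi_i)$ equals $G\T F^{k-i}V_iG$. It follows that
\begin{equation}
 \|\Sigma_{ki}\|\lesssim\beta^{k-i},\qquad \|\Sigma\|\lesssim1,\qquad 1\le v_k\le v,\qquad \sum_k(v-v_k)\lesssim1 .
 \label{eq:decay}
\end{equation}
For $r=0$, these bounds hold with $v_k=v=d$ and $\beta=1/2$, and $\rho_j=d$.

For $r\ge1$ and $i\le j\le k$, we have $A_{ki}=(G\T F^{k-j})(F^{j-i}G)$. This factorises the matrix in \eqref{eq:rank} through $\R^\rho$, so $\rho_j\le\rho$. Suppose $j=r$ and $K\ge2r-1$. The right factor has the invertible Gram matrix $V_r$, and the left factor contains all block rows of $F^{r-1}$. Hence $\rho_r=\rho$.

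Finally, Table~\ref{tab:rates} gives, for $r\ge1$ and $0<\eps\le1/e$,
\begin{equation}
 1\le\gamma^{n(\eps)}\ell_\rho(\eps)\le2 .
 \label{eq:calibrate}
\end{equation}

\section{Proof of Theorem~\ref{thm:stable}(a)}\label{sup:lower}
By translation, it suffices to bound the risk at the origin. There is nothing to prove for $\rho\ge3$, so let $\rho\le2$.

\subsection{With feedback}
For $t\in\R^\rho$, consider the mean with blocks $\delta_i=(F^{-i}G)\T t$, and write $\delta_{\le k}=U_kt$. Then $U_k\T Z_{\le k}=F^{-k}X_k$, so
\[
 \xi_k=\Gamma_kU_k\T Z_{\le k},\qquad \Gamma_k=G\T F^k,\qquad \sum_k\|\Gamma_k\|^2\lesssim1 .
\]
Apply Lemma~\ref{lem:energy} to each $h_k$, viewed as a function of $w_{\le k}$, with the cut-off from Lemma~\ref{lem:cutoff}. By \eqref{eq:excess}, the left sides sum to at most $\eps\int\varphi_\eps^2$. Hence
\[
 \sum_{k=1}^K\int_{\|t\|\le1}\E_{U_kt}\|h_k\|^2\,dt\lesssim\frac1{\ell_\rho(\eps)} .
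\]
In the $k$th term, restrict the integral to the ellipsoid
\[
 \Big\{(F^k)\T u:\ \|u\|\le1/\sup_{l\ge0}\|F^l\|\Big\}.
\]
This set is symmetric, lies in the unit ball, and has volume proportional to $\gamma^k$. On it, $\|U_kt\|^2=u\T V_ku\lesssim1$. Equations \eqref{eq:cosh} and \eqref{eq:calibrate} therefore give
\[
 \E_0\|h_k\|^2\lesssim\gamma^{-k}/\ell_\rho(\eps)\le\gamma^{n(\eps)-k}.
\]
By the Cauchy--Schwarz inequality, $\E_0\|\xi_k+h_k\|^2\ge v_k-2(v\,\E_0\|h_k\|^2)^{1/2}$. Sum over $k\le\min\{K,n(\eps)\}$. The subtracted terms are bounded by a convergent geometric series, and \eqref{eq:decay} completes the proof.

\subsection{Without feedback}
We first bound what one step can save. Consider an estimator of a $d$-dimensional normal mean, with identity covariance, whose maximum risk is at most $d+\omega$ for some $0<\omega\le1/2$. Let $s$ be $d$ minus its risk at zero. For an absolute constant $c$,
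\begin{equation}
 \omega+s\le\Phi_d(\omega),\qquad
 \Phi_1(\omega)=c\sqrt{\omega\log(1/\omega)},\qquad
 \Phi_2(\omega)=\frac c{\sqrt{\log(1/\omega)}} .
 \label{eq:onestep}
\end{equation}
For $d=1$, this is Theorem~\ref{thm:persistent} with $K=1$. For $d=2$, apply Lemma~\ref{lem:energy} with $U=\Gamma=I_2$. Together with Lemma~\ref{lem:cutoff} and \eqref{eq:cosh}, it gives $\E_0\|h\|^2\lesssim1/\ell_2(\omega)$. Now use $s\le2(2\E_0\|h\|^2)^{1/2}$.

Return to the backward rule, and put
\[
 s_k(\delta_{\le k})=d-\E_\delta\|\est_k-\delta_k\|^2,\qquad W_k=\eps+\sum_{i\le k}s_i .
\]
For fixed $\delta_{<k}$, averaging $\est_k$ over $w_{<k}$ gives an estimator of $\delta_k$ based on $w_k$ alone. By Jensen's inequality its risk is at most $d-s_k$. The minimax risk is $d$, so $\inf_{\delta_k}s_k\le0$. By assumption $W_K\ge0$ everywhere. Downward induction now gives $W_k\ge0$ everywhere, for every $k$.

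In particular, at $\delta_{<k}=0$ the averaged estimator has maximum risk at most $d+W_{k-1}(0)$. By \eqref{eq:onestep}, if $W_{k-1}(0)\le\omega$ with $0<\omega\le1/2$, then $W_k(0)\le\Phi_d(\omega)$.

Set $\eps_m=\exp(m-2^m)$ for $d=1$. For $d=2$, set $\eps_m=t_m^{-1/4}$, with $t_m$ as in Table~\ref{tab:rates}. In the two cases,
\[
 \frac{\Phi_1(\eps_m)}{\eps_{m-1}}\le c\,e\,(2/e)^{m/2},\qquad
 \frac{\Phi_2(\eps_m)}{\eps_{m-1}}=2c\,t_{m-1}^{-1/4}.
\]
Thus there is an absolute $m_0$ such that $\eps_m\le1/2$ and $\Phi_d(\eps_m)\le\eps_{m-1}\le1$ for all $m>m_0$.

For $m=\lfloor n(\eps)\rfloor-1$, either $m\le m_0$ and the claim is trivial, or $W_0=\eps\le\eps_m$. In the latter case, induction gives $W_k(0)\le\eps_{m-k}\le1$ for $k=\min(K,m-m_0)$. The risk at the origin from the first $k$ steps is $dk+\eps-W_k(0)\ge dk-1$.\qed

\section{Proof of Theorem~\ref{thm:stable}(b)}\label{sup:upper}
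The first $n=n(\eps)+O(1)$ steps will create a saving, and the remaining steps will spend it. Define the operator $\nabla_k=\sum_{i\le k}A_{ki}\nabla_{w_i}$, so that Stein's identity reads $\E(\xi_kg)=\E(\nabla_kg)$. Every function to which we apply this identity is continuously differentiable in the variables differentiated. The functions and these derivatives have at most polynomial growth.

\subsection{Two vector fields}
On $\R^\rho$, put $\langle x\rangle=(1+\|x\|^2)^{1/2}$ and $\psi(x)=\langle x\rangle^{-\rho-2}$. The first field converts an allowance into a saving with profile $\psi$. It uses Stein's formula for logarithmic gradients \cite{Stein1981}.

\begin{lemma}\label{lem:seed}
There is $c_0\in(0,1]$, depending only on $\rho$, with the following property. For $0<\eps\le1$, and also for $\eps=0$ if $\rho\ge3$, there is a field $H_\eps:\R^\rho\to\R^\rho$ such that
\[
 \|H_\eps\|^2+2\dv H_\eps\le\eps-c_0\,\psi/\ell_\rho(\eps).
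\]
The field is jointly measurable in $(\eps,x)$, and it and its Jacobian in $x$ are uniformly bounded.
\end{lemma}
\begin{proof}
Let $\mathsf P_t$ denote convolution with $N_\rho(0,tI)$. Put
\[
 u=\int_0^\infty e^{-\eps t/8}\,\mathsf P_t\psi\,dt,\qquad H_\eps=2\nabla\log u .
\]
Since $\psi$ is bounded and integrable, $\mathsf P_t\psi\lesssim(1+t)^{-\rho/2}$. Hence $0<u\lesssim\ell_\rho(\eps)$. The first and second derivatives of $\psi$ are bounded by a constant times $\psi$, and $u$ inherits this property. This gives the bounds on $H_\eps$ and its Jacobian. The heat equation $\Delta\mathsf P_t\psi=2\partial_t\mathsf P_t\psi$ and integration by parts in $t$ give $4\Delta u=\eps u-8\psi$. Therefore
$\|H_\eps\|^2+2\dv H_\eps=4\Delta u/u=\eps-8\psi/u$.
\end{proof}

The second field moves a saving from one state coordinate to the next. It uses the familiar device of integrating along a path of densities, as in Moser \cite{Moser1965}.

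\begin{lemma}\label{lem:move}
Let $r\ge1$. There are fields $\Xi_z:\R^\rho\to\R^\rho$, indexed by $z\in\R^\rho$ and smooth in $(x,z)$ with derivatives of polynomial growth, such that
\[
 \dv\Xi_z(x)=\gamma\,\psi(F\T x+z)-\psi(x),\qquad
 \|\Xi_z(x)\|^2\lesssim\langle z\rangle^{3\rho+8}\,\psi(F\T x+z).
\]
\end{lemma}
\begin{proof}
Write $F\T=OS$, with $O$ orthogonal and $S$ positive definite, and put $z'=O\T z$. For $0\le t\le1$, let $S_t=I+t(S-I)$ and $\psi_t(x)=\det(S_t)\,\psi(S_tx+tz')$. Then $\psi_0=\psi$. Since $\psi$ is radial, $\psi_1(x)=\gamma\psi(F\T x+z)$. Direct differentiation gives
\[
 \partial_t\psi_t=\dv\big[\psi_t\,S_t^{-1}\{(S-I)x+z'\}\big].
\]
Define $\Xi_z$ as the integral over $t\in[0,1]$ of the field in square brackets. It has the stated divergence and smoothness.

The matrices $S_t$ and their inverses are bounded, and $\langle a+b\rangle\le\sqrt2\langle a\rangle\langle b\rangle$. So both $\psi_t/\psi$ and $\psi/\psi_t$ are $\lesssim\langle z\rangle^{\rho+2}$. Hence $\|\Xi_z(x)\|\lesssim\langle z\rangle^{\rho+3}\langle x\rangle\psi(x)$. Square this bound, use $\langle x\rangle^2\psi(x)\le1$, and compare the remaining factor $\psi$ with $\psi_1$.
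\end{proof}

\subsection{Creating the saving}
\begin{lemma}\label{lem:saving}
There is an integer $n\ge1$ with $0\le n-n(\eps)\lesssim1$ such that the following holds when $K>n$. There are backward corrections $h_1,\ldots,h_n$ and a positive function $\omega$ of $w_{\le n}$ satisfying, for all $\delta$,
\begin{gather}
 \sum_{k\le n}\E_\delta\|\xi_k+h_k\|^2\le\sum_{k\le n}v_k+\eps-\E_\delta\,\omega,\label{eq:save}\\
 \|\nabla_k\log\omega\|\lesssim\beta^{k-n}\quad(k>n),\qquad
 \log\E_\delta\,\omega^{-4}\lesssim1+\|\theta\|^2 .\label{eq:regular}
\end{gather}
\end{lemma}

\begin{proof}[Proof for $r=0$]
Take $n=\max\{1,\lceil n(\eps)\rceil\}$. Starting from $\omega_0=\eps$, put
\[
 h_k=H_{\omega_{k-1}}(w_k),\qquad \omega_k=c_0\,\psi(w_k)/\ell_d(\omega_{k-1})\in(0,1],\qquad \omega=\omega_n .
\]
Stein's identity in $w_k$ and Lemma~\ref{lem:seed} give $\E\|\xi_k+h_k\|^2\le d+\E(\omega_{k-1}-\omega_k)$. Summing proves \eqref{eq:save}. For $k>n$, we have $\nabla_k\log\omega=0$.

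It remains to prove the moment bound. For $d\ge3$ it is immediate, since $\omega=c_0\psi(w_1)$. For $d\le2$, put $x_k=\log(e/\omega_k)$ and $\zeta_k=\log[e/\{c_0\psi(w_k)\}]>0$. Then $x_k\le\zeta_k+\Lambda(x_{k-1})$, where $\Lambda(x)=x/2$ for $d=1$ and $\Lambda(x)=\log\max(x,2)$ for $d=2$. Both maps are nondecreasing and $1/2$-Lipschitz, so
\[
 x_n\le\Lambda^{\circ n}(x_0)+\sum_{k\le n}2^{k-n}\zeta_k .
\]
For $d=1$ we have $x_0\le2\log(1/\eps)\le2^{n+1}$, and for $d=2$ we have $x_0\le1/\eps\le t_n$. In both cases the iterate $\Lambda^{\circ n}(x_0)$ is at most two. The weights $2^{k-n-1}$ sum to less than one, so Jensen's inequality gives $\E e^{4x_n}\le e^8\max_k\E e^{8\zeta_k}$. The last expectation is bounded by a polynomial in $\|\theta\|$.
\end{proof}

\begin{proof}[Proof for $r\ge1$]
Put $m=r+\lceil n(\eps)\rceil$ and $n=m+r-1$. Define $\cD_k=\sum_{i\le k}F^{k-i}G\,\nabla_{w_i}$. Then $\E(X_kg)=\E(\cD_kg)$ and $\nabla_k=G\T\cD_k$. For $j\ge r$, let $x_j=V_j^{-1}Y_j$. The formula for $V_j$ shows that, for scalar $g$,
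\begin{equation}
 \cD_k\{g(x_j)\}=F^{k-j}(\nabla g)(x_j),\qquad k\ge j.
 \label{eq:chain}
\end{equation}
For $j>r$, put $z_j=x_{j-1}-F\T x_j$. By \eqref{eq:chain}, the operator $\cD_k$ annihilates every coordinate of $z_j$ when $k\ge j$.

\emph{Fields on the state space.} Let $\mu_j=c\,\langle z_j\rangle^{3\rho+8}$. By Lemma~\ref{lem:move}, the constant $c\ge1$ can be chosen so that $\|\Xi_{z_j}(x_j)\|^2\le2\gamma\mu_j\psi(x_{j-1})$. Define
\begin{align*}
 a_r&=\frac{c_0}{2\ell_\rho(\eps)}, & f_r&=H_\eps(x_r),\\
 \frac1{a_j}&=\frac\gamma{a_{j-1}}+\mu_j, & f_j&=a_j\,\Xi_{z_j}(x_j)\qquad(r<j\le m),
\end{align*}
and set $\omega_j=2a_j\psi(x_j)$. Each $f_j$ is a function of $w_{\le j}$, and $\cD_ka_j=0$ for $k\ge j$. The recursion implies $\mu_ja_j<1$ and
\[
 a_{j-1}=\frac{\gamma a_j}{1-\mu_ja_j}\ge\gamma(a_j+\mu_ja_j^2).
\]
By \eqref{eq:chain} and Lemma~\ref{lem:move}, for $r<j\le m$,
\[
 \|f_j\|^2+2\cD_j\cdot f_j\le2\gamma(\mu_ja_j^2+a_j)\psi(x_{j-1})-\omega_j\le\omega_{j-1}-\omega_j .
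\]
For $j=r$, Lemma~\ref{lem:seed} bounds the left side by $\eps-\omega_r$. Summing and applying Stein's identity gives
\begin{equation}
 \sum_{j=r}^m\E\big(\|f_j\|^2+2f_j\T X_j\big)\le\eps-\E\,\omega_m .
 \label{eq:telescoping}
\end{equation}

\emph{From fields to a backward rule.} Let $\nu=r\|F^{1-r}\|^2\ge1$. Start with $h=0$. For each $j=r,\ldots,m$, add $\nu^{-1}(F^{1-r})\T f_j$ to the stacked vector $(h_{j+r-1},\ldots,h_j)$. This defines backward corrections for the first $n$ steps. Each step receives at most $r$ contributions, and $\E(X_{j+r-1}\mid w_{\le j})=F^{r-1}X_j$. Hence
\[
 \sum_{k\le n}\|h_k\|^2\le\frac1\nu\sum_j\|f_j\|^2,\qquad
 \sum_{k\le n}\E h_k\T\xi_k=\frac1\nu\sum_j\E f_j\T X_j .
\]
Now \eqref{eq:telescoping} gives \eqref{eq:save} with $\omega=\omega_m/\nu$.

\emph{Regularity.} For $k>n$, we have $\nabla_k\log\omega=G\T F^{k-m}(\nabla\log\psi)(x_m)$, and $\nabla\log\psi$ is bounded. This proves the first bound in \eqref{eq:regular}. For the second,
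\[
 \frac1{a_m}=\frac{\gamma^{m-r}}{a_r}+\sum_{j=r+1}^m\gamma^{m-j}\mu_j .
\]
The first term is bounded by \eqref{eq:calibrate}; when $\rho\ge3$ it equals $2/c_0$, also for $\eps=0$. The Gaussian vectors $x_j$ and $z_j$ have bounded covariances and means of norm $\lesssim\|\theta\|$. By Minkowski's inequality, the eighth moment of $1/a_m$ is bounded by a polynomial in $\|\theta\|$. The same holds for $1/\psi(x_m)$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Spending the saving}
If $K\le n$, the all-wide fit proves part (b), because $R_W\le vK$. Otherwise use Lemma~\ref{lem:saving} for the first $n$ steps. For constants $\pi_0,\tau>0$ to be chosen, put
\[
 Q_n=\log(\pi_0\omega),\qquad Q_k=Q_{k-1}+\tau\big(\tfrac32v_k-\|y_k\|^2\big)\quad(k>n).
\]
Let $\alpha_k=1/(1+e^{-Q_k})$ for $k\ge n$, and return $\est_k=(1-\alpha_k)y_k$ for $k>n$. This is a sequential form of the exponential weighting in \cite{LeungBarron2006,Kojima2026}, with prior odds proportional to the saving.

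\emph{Maximum risk.} For $k>n$, Stein's identity gives $\E\|\est_k-\theta_k\|^2=v_k+\E B_k$, where
\begin{gather*}
 B_k=\alpha_k^2\|y_k\|^2-2v_k\alpha_k-2\alpha_k(1-\alpha_k)\,y_k\T\nabla_kQ_k,\\
 \nabla_kQ_k=\nabla_k\log\omega-2\tau\sum_{i=n+1}^k\Sigma_{ki}y_i .
\end{gather*}
Let $q=(1+\beta)/2$, and take $\tau$ so small that $\beta e^{3v\tau/2}\le q$. The sequence $Q_k$ increases by at most $3v\tau/2$ per step, and $\log\alpha_k$ is an increasing $1$-Lipschitz function of $Q_k$. Therefore
\[
 \beta^{k-i}\alpha_k\le q^{k-i}\alpha_i\qquad(n\le i\le k).
\]
Combining this with \eqref{eq:decay}, \eqref{eq:regular} and Young's inequality gives
\[
 2\alpha_k\|y_k\|\,\|\nabla_kQ_k\|
 \le\tfrac16\alpha_k\|y_k\|^2+c\,q^{k-n}\alpha_n
   +c\,\tau\sum_{i=n+1}^kq^{k-i}\big(\alpha_k\|y_k\|^2+\alpha_i\|y_i\|^2\big),
\]
where $c$ does not depend on $\tau$ or $\pi_0$. Decrease $\tau$ so that $2c\tau/(1-q)\le1/6$ and $45\tau\|\Sigma\|\le1$ for all $K$. Summing over $k$ yields
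\begin{align*}
 \sum_{k>n}B_k&\le\frac{c\,\alpha_n}{1-q}+\sum_{k>n}\alpha_k\big(\tfrac43\|y_k\|^2-2v_k\big)\\
 &=\frac{c\,\alpha_n}{1-q}-\frac4{3\tau}\sum_{k>n}\alpha_k(Q_k-Q_{k-1}).
\end{align*}
By convexity, $\alpha_k(Q_k-Q_{k-1})\ge\log(1+e^{Q_k})-\log(1+e^{Q_{k-1}})$. The last sum is therefore at least $-e^{Q_n}$. Since also $\alpha_n\le e^{Q_n}=\pi_0\omega$, the choice $1/\pi_0=c/(1-q)+4/(3\tau)$ gives $\sum_{k>n}B_k\le\omega$ for every $w$. Together with \eqref{eq:save}, this proves $R(\est,\delta)\le R_W+\eps$.

\emph{Risk near the origin.} By \eqref{eq:save}, the first $n$ steps contribute at most $vn+1$. For $k>n$, convexity gives
\[
 \|\est_k-\theta_k\|^2=\|(1-\alpha_k)\xi_k-\alpha_k\theta_k\|^2\le\min(1,e^{-Q_k})\|\xi_k\|^2+\|\theta_k\|^2 .
\]
If $s>0$ and $20s\|\Sigma\|\le1$, diagonalising the covariance shows that
\[
 \log\E\exp\Big(s\sum_{i=n+1}^k\|\xi_i\|^2\Big)\le\frac{10s}9\sum_{i=n+1}^kv_i .
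\]
Use this with $s=9\tau/4$, together with $\|y_i\|^2\le\frac98\|\xi_i\|^2+9\|\theta_i\|^2$ and $v_i\ge1$. The result is
\[
 \big\{\E e^{-2(Q_k-Q_n)}\big\}^{1/2}\le\exp\{9\tau\|\theta\|^2-\tau(k-n)/4\}.
\]
Apply H\"older's inequality with exponents $4,4,2$ to $e^{-Q_n}$, $\|\xi_k\|^2$ and $e^{-(Q_k-Q_n)}$. By \eqref{eq:regular}, for a constant $c'$,
\[
 \E\{\min(1,e^{-Q_k})\|\xi_k\|^2\}\le\min\big[v,\;\exp\{c'(1+\|\theta\|^2)-\tau(k-n)/4\}\big].
\]
The sum of these bounds over $k>n$ is $\lesssim1+\|\theta\|^2$. Since $R_N(\delta)=\|\theta\|^2$, $n=n(\eps)+O(1)$ and $K>n(\eps)$, part (b) follows.\qed

\end{document}
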